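# Proximity Theorems for Global Minimizers of Scaled Discrete Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scaling a function on $\mathbf Z^n$ by a positive integer $\alpha$ means restricting it to a coset of $\alpha\mathbf Z^n$. A local minimizer of the scaled function can lie at a distance of order $n^2\alpha$ from every true minimizer, in the $\ell_1$-norm for M-convex functions and in the $\ell_\infty$-norm for M$_2$-convex functions. This paper asks how far away a *global* minimizer of the scaled function can lie. For every M-convex function, the $\ell_1$-distance is shown to be at most $2\alpha n\log_2n$. For a sum of two M-convex functions representable by matrices over a common valued field, the $\ell_\infty$-distance is less than $(n-1)\alpha$; here the valuation is assumed trivial on the prime field. The same bound holds for essentially bounded L$_2$-convex functions, and in both cases the coefficient $n-1$ is best possible.

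## 1 Introduction

Scaling methods in discrete optimization first solve a problem on a coarse lattice and then search near the solution obtained. The radius of that search is supplied by a proximity theorem. Let $n$ be the number of variables and $\alpha$ the mesh of the coarse lattice. For M-convex functions, Moriguchi, Murota and Shioura [9] obtained the radius $(n-1)(\alpha-1)$ in the $\ell_\infty$-norm. Murota and Tamura [15] obtained $\frac{n^2}{2}(\alpha-1)$ in the $\ell_1$-norm, and deduced the same radius in the $\ell_\infty$-norm for M$_2$-convex functions. They showed that the order $n^2$ is necessary in both results. For L$_2$-convex functions they gave the radius $2(n-1)(\alpha-1)$.

Two meanings of "solving the problem on the coarse lattice" should be distinguished.

**Local scaled optimality:** $f(x^\alpha)\le f(x^\alpha+\alpha z)$ for all $z$ in a prescribed subset of $\{-1,0,1\}^n$, or a similar condition on the summands of $f$.

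**Global scaled optimality:** $f(x^\alpha)\le f(x^\alpha+\alpha z)$ for all $z\in\mathbf Z^n$.

The theorems above use the first notion. For L-convex functions the two notions coincide, since L-convexity survives scaling. M-convexity does not survive scaling [10, Example 1.1]. It is therefore natural to ask whether the quadratic radius is caused by the coarse lattice itself, or only by stopping at a local optimum on it. Global scaled optima do appear in formulations of proximity (see [10, 14]), but we know of no theorem for these classes that gives them a smaller radius.

We prove the following for a point $x^\alpha$ with global scaled optimality.

- Every M-convex function has a minimizer $x^*$ with
$$\|x^*-x^\alpha\|_1\le 2\alpha n\log_2 n .$$
If the function is representable in the sense of Section 2.1, the distance is less than $2(n-1)\alpha$.

- A sum of two M-convex functions that are representable over a common valued field has a minimizer $x^*$ with
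$$\|x^*-x^\alpha\|_\infty<(n-1)\alpha .$$

- The last bound also holds for essentially bounded L$_2$-convex functions. If $\alpha$ is a prime power, the bound $(n-1)(\alpha-1)$ holds for the convolution of any number of essentially bounded L-convex functions invariant in the direction $\mathbf 1$.

The representable functions include those defined by network flows with finite capacities, and in particular the quadratic examples of [15]. For an arbitrary M$_2$-convex function we obtain the radius $2\alpha n\log_2n$ only under a stronger hypothesis (Corollary 2.12).

The closest earlier work concerns congruence constraints. Olson's zero-sum theorem [17] was applied to divisible subgraphs by Alon, Friedland and Kalai [1]. Liu and Xu [8, Theorem 6.1] used zero sums to bound the distance between constrained and unconstrained optimal bases of a strongly base orderable matroid. These arguments split a difference of solutions into pieces that can be applied independently. For network flows and prime powers $\alpha$, our linear bounds can be obtained in that way. Such a splitting is not available in general, even for representable matroids, and the bound of [8] fails for general matroids [5]. The proximity results for general matroids in [3, 7] allow arbitrary labels, and give bounds exponential in $n$ when applied to our $n-1$ congruences.

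Section 2 gives the definitions and the theorems, class by class, with examples on tightness. Section 3 contains the proofs.

## 2 Definitions and Proximity Theorems

Let $V$ be a finite set with $n=|V|\ge2$, and let $\alpha$ be a positive integer. We write $\chi_S$ for the characteristic vector of $S\subseteq V$, $\chi_v$ for $\chi_{\{v\}}$, $\mathbf 1$ for $\chi_V$, and $x(S)$ for $\sum_{v\in S}x(v)$. The componentwise minimum and maximum are denoted by $\wedge$ and $\vee$. For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, let $\operatorname{dom}f$ be the set on which $f$ is finite. A point $x^\alpha\in\operatorname{dom}f$ is an *$\alpha$-scaled minimizer* of $f$ if
$$f(x^\alpha)\le f(x^\alpha+\alpha z)\qquad(\forall z\in\mathbf Z^V).$$
We call $f$ *convex-extensible* if it agrees on $\mathbf Z^V$ with a convex function on $\mathbf R^V$. M-convex, M$_2$-convex and L$_2$-convex functions are convex-extensible [12, 13].

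### 2.1 M-convex Functions

A function $f$ with $\operatorname{dom}f\ne\emptyset$ is *M-convex* if it has the following property.

**(M-EXC)** If $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$, then some $v$ with $x(v)<y(v)$ satisfies
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

The sum $x(V)$ is then constant on $\operatorname{dom}f$. M-convexity is preserved by adding a separable convex function, and by restriction to an interval that meets $\operatorname{dom}f$ [12]. The known $\ell_1$-bound is as follows.

**Theorem 2.1** ([15, Theorem 2.7]) *If $f$ is M-convex, $x^\alpha\in\operatorname{dom}f$, and $f(x^\alpha)\le f(x^\alpha-\alpha\chi_u+\alpha\chi_v)$ for all $u,v\in V$, then $f$ has a minimizer $x^*$ with $\|x^*-x^\alpha\|_1\le\frac{n^2}{2}(\alpha-1)$.*

This bound is attained for even $n$ [15, Remark 2.9]. Our first main result reduces it to a nearly linear one.

**Theorem 2.2** (Scaled M-proximity theorem) *If $x^\alpha$ is an $\alpha$-scaled minimizer of an M-convex function $f$, then $f$ has a minimizer $x^*$ with*
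$$\|x^*-x^\alpha\|_1\le2\alpha n\log_2n .$$

A set is *M-convex* if its indicator function is. Applying Theorem 2.2 to $\|x-y\|_1$ restricted to such a set gives a geometric statement.

**Corollary 2.3** *If an M-convex set $X$ meets a coset $C$ of $\alpha\mathbf Z^V$, then every $y\in X$ is within $\ell_1$-distance $2\alpha n\log_2n$ of $X\cap C$.*

The logarithm can be removed for functions that come from matrices. In this paper, a *valued field* is a field $\mathbf F$ with a non-Archimedean valuation $\nu:\mathbf F\to\mathbf R\cup\{+\infty\}$ that vanishes on the nonzero elements of the prime field. Examples are rational functions with $\nu=-\deg$, and Hahn series with real exponents.

Let $A$ be a matrix over $\mathbf F$ with $r$ rows and rank $r$, and assign an element $\pi(e)\in V$ to each column $e$. For a set $B$ of columns, put $\pi[B]=\sum_{e\in B}\chi_{\pi(e)}$. We call $f$ *representable over $\mathbf F$* if, for some such $A$ and $\pi$, some $x_0\in\mathbf Z^V$ and some $c\in\mathbf R$,
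$$f(x)=c+\min\{\nu(\det A[B])\mid |B|=r,\ x_0+\pi[B]=x\}\qquad(x\in\mathbf Z^V).\tag{2.1}$$
The minimum over the empty set is $+\infty$. Such a function is an aggregation of a valuated matroid, and hence is M-convex [2, 12].

**Theorem 2.4** *If $x^\alpha$ is an $\alpha$-scaled minimizer of a function $f$ representable over $\mathbf F$, then $f$ has a minimizer $x^*$ with*
$$\|x^*-x^\alpha\|_1<2(n-1)\alpha .$$
*If $\mathbf F$ has positive characteristic and $\alpha$ is a power of it, then $\|x^*-x^\alpha\|_1\le2(n-1)(\alpha-1)$.*

**Remark 2.5** Consider a network on $V$ with finite integer capacities and convex arc costs. Let $f(x)$ be the least cost of an integer flow with boundary $x$. This *flow function* is representable over the Hahn series in any characteristic. Take $A$ block diagonal, with one $1\times2$ block $(1\ \ \gamma)$ for each unit of capacity. Here $\nu(\gamma)$ is the marginal cost of that unit, and $\pi$ sends the two columns to the ends of the arc.

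Nonterminal vertices can also be allowed. To prescribe that exactly $j$ columns over $v$ are used, replace those columns by $j$ linear combinations with indeterminate coefficients, and contract the new columns. Define the valuation of a polynomial in the indeterminates as the least valuation of its coefficients. The Cauchy–Binet formula then gives (2.1) for the restricted function.

**Remark 2.6** Let $V=\{1,\dots,n\}$, and let $f(x)=x(1)$ on the domain
$$\Big\{\sum_{i=2}^n\mu_i(\chi_i-\chi_1)\ \Big|\ \mu_i\in\{0,\dots,\alpha-1\}\Big\},$$
as in [15, Remark 2.8]. This is a flow function. Its domain meets $\alpha\mathbf Z^V$ only in $\mathbf 0$, so $\mathbf 0$ is an $\alpha$-scaled minimizer. The unique minimizer has $\ell_1$-norm $2(n-1)(\alpha-1)$. Thus the second bound of Theorem 2.4 is attained, the coefficient in the first is best possible, and for $\alpha\ge2$ Theorem 2.2 is tight up to a factor $O(\log n)$.

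### 2.2 L$_2$-convex Functions

A function $f$ with $\operatorname{dom}f\neq\emptyset$ is *L-convex* if
$$f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)\qquad(\forall x,y\in\mathbf Z^V)$$
and $f(x+\mathbf 1)=f(x)+r$ for a constant $r$. A scaled minimizer can exist only if $r=0$. The function is *essentially bounded* if its domain is finite modulo $\mathbf Z\mathbf 1$. The *infimal convolution* of $f_1,\dots,f_k$ is
$$(f_1\Box\cdots\Box f_k)(x)=\inf\Big\{\sum_i f_i(x_i)\ \Big|\ x_i\in\mathbf Z^V,\ \sum_i x_i=x\Big\}.$$
The convolution of two L-convex functions is called *L$_2$-convex*. Under local scaled optimality, the known radius for $k$ functions is $k(n-1)(\alpha-1)$ [15, Theorem 2.12, Remark 2.14].

**Theorem 2.7** (Scaled L$_2$-proximity theorem) *Let $f_1,\dots,f_k$ be essentially bounded L-convex functions with $f_i(x+\mathbf 1)=f_i(x)$, and let $x^\alpha$ be an $\alpha$-scaled minimizer of $f=f_1\Box\cdots\Box f_k$. Then $f$ has a minimizer $x^*$ with $x^\alpha\le x^*\le x^\alpha+K\mathbf 1$, where*

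(a) *$K\le(n-1)(\alpha-1)$ if $\alpha$ is a prime power and $k$ is arbitrary;*

(b) *$K<(n-1)\alpha$ if $k=2$ and $\alpha$ is arbitrary.*

**Remark 2.8** The value $(n-1)(\alpha-1)$ is attained by the L-convex function of [15, Remark 2.3], whose domain meets $\alpha\mathbf Z^V$ only in multiples of $\mathbf 1$.

Local scaled optimality is not enough for Theorem 2.7. Let $n\ge4$. Adjoin the element $1$ to each initial segment of $(2,\dots,n-1)$, including the empty and the full one, and to each nonempty proper final segment. This gives two chains with $2n-4$ distinct sets in all. Let $f_i(x)=x(n)-x(1)$ on the vectors $\sum_S\mu_S\chi_S+\mu\mathbf 1$, where $S$ runs over the $i$th chain, $\mu_S\in\{0,\dots,\alpha-1\}$ and $\mu\in\mathbf Z$. These functions are L-convex.

Every set contains $1$ and omits $n$. Hence a sum of their characteristic vectors equals $\alpha\chi_T$ modulo $\mathbf 1$, with $\emptyset\ne T\ne V$, only if it consists of $\alpha$ copies of one set. So $f=f_1\Box f_2$ satisfies $f(\mathbf 0)\le f(\alpha\chi_T)$ for all $T$. Yet every minimizer has $x^*(1)-x^*(n)=(2n-4)(\alpha-1)$.

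### 2.3 M$_2$-convex Functions

A sum of two M-convex functions is *M$_2$-convex* if its domain is nonempty. The following is our second main result.

**Theorem 2.9** (Scaled M$_2$-proximity theorem) *Let $f_1$ and $f_2$ be representable over the same valued field $\mathbf F$. If $x^\alpha$ is an $\alpha$-scaled minimizer of $f_1+f_2$, then $f_1+f_2$ has a minimizer $x^*$ with*
$$\|x^*-x^\alpha\|_\infty<(n-1)\alpha .$$
*If $\mathbf F$ has positive characteristic and $\alpha$ is a power of it, then $\|x^*-x^\alpha\|_\infty\le(n-1)(\alpha-1)$.*

**Remark 2.10** The value $(n-1)(\alpha-1)$ is attained when both summands are the function of Remark 2.6. By contrast, the example in [15, Remark 2.19] is a sum of two flow functions whose unique minimizer has $\ell_\infty$-norm $\frac{(n-2)^2}{4}(\alpha-1)$. No step in $\{-\alpha,0,\alpha\}^V$ improves on $\mathbf 0$ in that example [10, Example 4.5]. Within the class of Theorem 2.9, therefore, the local radius is at least quadratic in $n$ for $\alpha\ge2$, whereas the global radius is linear.

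For arbitrary summands we use the following known result.

**Theorem 2.11** ([15, Theorem 2.18]) *Let $f_1,f_2$ be M-convex functions whose sum has a minimizer, and let $x\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$. If each $f_i$ has a minimizer within $\ell_1$-distance $\delta$ of $x$, then $f_1+f_2$ has a minimizer within $\ell_\infty$-distance $\delta$ of $x$.*

Write $f[p](x)=f(x)+\langle p,x\rangle$. The hypothesis below is the scaled form of the optimality condition in the M-convex intersection theorem [15, Theorem 2.15].

**Corollary 2.12** *Let $f_1,f_2$ be M-convex. Suppose that, for some $p\in\mathbf R^V$, the point $x^\alpha$ is an $\alpha$-scaled minimizer of both $f_1[-p]$ and $f_2[p]$. Then $f_1+f_2$ has a minimizer $x^*$ with $\|x^*-x^\alpha\|_\infty\le2\alpha n\log_2n$.*

**Remark 2.13** Two questions are left open. We do not know whether the logarithm in Theorem 2.2 is necessary. Nor do we know whether a nearly linear radius holds for every $\alpha$-scaled minimizer of an arbitrary M$_2$-convex function.

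## 3 Proofs

In the proofs of the theorems, we translate the variables and add a constant so that
$$x^\alpha=\mathbf 0,\qquad f(\mathbf 0)=0,\qquad f(z)\ge0\quad(\forall z\in\alpha\mathbf Z^V).\tag{3.1}$$

### 3.1 Proofs of Theorem 2.2 and Corollary 2.12

We round a point between $\mathbf 0$ and a minimizer to the coarse lattice. By (3.1), the rounded point is no better than $\mathbf 0$. From this we extract a partition of $V$ along which the problem splits with a small loss. The resulting recursion follows the pattern of decomposing a graph along sparse cuts (see [6]).

By (3.1), $x(V)=0$ on $\operatorname{dom}f$. Put $\sigma(x)=\frac12\|x\|_1$. Call $d\in\operatorname{dom}f$ *irreducible* if it is the unique minimizer of $f$ on the interval $[\mathbf 0\wedge d,\mathbf 0\vee d]$.

Fix an irreducible $d\ne\mathbf 0$, and let
$$U=\{v\mid d(v)<0\},\qquad W=\{v\mid d(v)>0\}.$$
In the next three lemmas, we restrict $f$ to this interval and discard the coordinates outside $U\cup W$. Thus $V=U\cup W$. Every $y\in\operatorname{dom}f$ is nonpositive on $U$ and nonnegative on $W$, and $\sigma(y)=y(W)=-y(U)$.

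For $p\in\mathbf R^V$, define
$$g(p)=\max_y\{\langle p,y\rangle-f(y)\},$$
and let $D(p)$ be the set of maximizers. Neither $g$ nor $D$ changes when a multiple of $\mathbf 1$ is added to $p$. Moreover,
$$D(\mathbf 0)=\{d\},\qquad g(\mathbf 0)>0,\qquad g(p)\ge\max\{0,\ \langle p,d\rangle+g(\mathbf 0)\}.\tag{3.2}$$

The first lemma is a form of the gross substitutes property (see [4]).

**Lemma 3.1** *Let $p\le p'$ and $Z=\{v\mid p(v)=p'(v)\}$. Given either one of $y\in D(p)$ and $y'\in D(p')$, the other can be chosen so that $y'\le y$ on $Z$.*

**Proof.** Choose the other vector so that $\|y-y'\|_1$ is least. Suppose that $y'(u)>y(u)$ for some $u\in Z$, and take $v$ from (M-EXC) applied to $y'$, $y$ and $u$. Replace $y$ by $y+\chi_u-\chi_v$ and $y'$ by $y'-\chi_u+\chi_v$. The sum of the two objective values increases by at least $p'(v)-p(v)\ge0$. Hence the new vectors belong to $D(p)$ and $D(p')$, respectively. Replacing only the chosen vector now reduces the distance, a contradiction. ∎

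For $S\subseteq V$, we write a vector $p$ as a quadruple, listing its restrictions to
$$U\cap S,\qquad U\setminus S,\qquad W\cap S,\qquad W\setminus S .$$
Let $\Lambda>g(\mathbf 0)$ be a constant. Then $D(0,\Lambda,0,-\Lambda)$ consists of the minimizers of $f$ among vectors supported in $S$. Similarly, $D(\Lambda,0,-\Lambda,0)$ corresponds to the support $V\setminus S$, and $D(\Lambda,0,0,-\Lambda)$ to the support $(U\setminus S)\cup(W\cap S)$. We put
$$\beta(S)=\max\{\sigma(b)\mid b\in D(\Lambda,0,0,-\Lambda)\}.$$
This number does not depend on $\Lambda$.

**Lemma 3.2** *If $a$ and $a'$ minimize $f$ among vectors supported in $S$ and in $V\setminus S$, respectively, then*
$$\sigma(d)\le\sigma(a)+\sigma(a')+2\beta(S)-d(S).$$

**Proof.** Apply Lemma 3.1 three times. First, there is $y\in D(0,0,0,-\Lambda)$ with $a\le y$ on $U\cap S$. Next, there is $b\in D(\Lambda,0,0,-\Lambda)$ with $b\le y$ on $U\setminus S$. Finally, $d\le y$ on $W\cap S$, since $D(\mathbf 0)=\{d\}$. Hence
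$$d(W\cap S)\le y(W)=-y(U)\le\sigma(a)+\beta(S).$$

In the same way, there is $y'\in D(\Lambda,0,0,0)$ with $y'\le a'$ on $W\setminus S$. There is also $b'\in D(\Lambda,0,0,-\Lambda)$ with $y'\le b'$ on $W\cap S$, and we have $y'\le d$ on $U\setminus S$. Hence
$$-d(U\setminus S)\le-y'(U)=y'(W)\le\sigma(a')+\beta(S).$$
The two left-hand sides add up to $\sigma(d)+d(S)$. ∎

**Lemma 3.3** *For $p\in\mathbf R^V$, let $\tau_0=\min_vp(v)$, $\tau_1=\max_vp(v)$ and $S_\tau=\{v\mid p(v)>\tau\}$. Then*
$$\int_{\tau_0}^{\tau_1}\beta(S_\tau)\,\mathrm d\tau\le g(p)+g(\mathbf 0).$$

**Proof.** We may assume $\Lambda\ge\tau_1-\tau_0$. With respect to $S=S_\tau$, define
$$r^0=(p-\tau,\,0,\,0,\,-\Lambda),\qquad r^1=(p-\tau,\,0,\,p-\tau,\,p-\tau),\qquad r^2=(p-\tau,\,0,\,0,\,0).$$

Take $b$ attaining $\beta(S)$. We have $r^0\le(\Lambda,0,0,-\Lambda)$, with equality on $W$. By Lemma 3.1, there is $y\in D(r^0)$ with $b\le y$ on $W$. For $i=1,2$ we have $r^0\le r^i$, with equality on $U$. So there is $y^i\in D(r^i)$ with $y^i\le y$ on $U$. It follows that
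$$\beta(S)\le-y(U)\le-y^1(U\setminus S)-y^2(U\cap S).\tag{3.3}$$

Put $G_i(\tau)=g(r^i)$. These functions are nonnegative, continuous and piecewise linear, with $G_1(\tau_0)=g(p)$ and $G_2(\tau_1)=g(\mathbf 0)$. Adding $\tau\mathbf 1$ to $r^1$ shows that $G_1(\tau)=g(p,\tau,p,p)$.

Suppose that $\tau$ is not a value of $p$ and that both functions are differentiable at $\tau$. The vector $y^i$ gives an affine lower bound for $G_i$ near $\tau$, with equality at $\tau$. Therefore
$$G_1'(\tau)=y^1(U\setminus S),\qquad G_2'(\tau)=-y^2(U\cap S).$$
By (3.3), $\beta(S_\tau)\le G_2'(\tau)-G_1'(\tau)$ for all but finitely many $\tau$. Integrating, and using $G_1(\tau_1)\ge0$ and $G_2(\tau_0)\ge0$, we obtain the assertion. ∎

Let $\varphi(k)=k\log_2k$, with $\varphi(0)=0$.

**Proposition 3.4** *An irreducible vector $d$ with $k$ nonzero components satisfies $\sigma(d)\le\alpha\varphi(k)$.*

**Proof.** We use induction on $k$, the case $d=\mathbf 0$ being trivial. Restrict $f$ as above, so that $|V|=k$. Condition (3.1) continues to hold.

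Among the vectors $z\in\alpha\mathbf Z^V$ with $z(V)=0$, take one nearest to $\frac34d$ in the Euclidean norm, and put $e=z-\frac34d$. Comparing $z$ with $z-\alpha\chi_u+\alpha\chi_v$ gives $e(u)-e(v)\le\alpha$ for all $u,v$. Since $e(V)=0$, every set $S$ with $|S|=s$ satisfies
$$e(S)=\frac1k\sum_{u\in S}\sum_{v\notin S}(e(u)-e(v))\le\alpha\,\frac{s(k-s)}k.\tag{3.4}$$

There exists $p$ with $g(p)\le\langle p,z\rangle$. Indeed, the convex closure of $f$ is polyhedral and takes the value $f(z)\ge0$ at $z$. If this value is finite, take a subgradient at $z$. Otherwise, take a large multiple of a vector strictly separating $z$ from the convex hull of $\operatorname{dom}f$. The vector $p$ is not a multiple of $\mathbf 1$, because $g(\mathbf 0)>0$.

For any $x$ with $x(V)=0$, we have $\int_{\tau_0}^{\tau_1}x(S_\tau)\,\mathrm d\tau=\langle p,x\rangle$. Lemma 3.3 and (3.2) therefore give
$$\begin{aligned}
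\int_{\tau_0}^{\tau_1}\big(2\beta(S_\tau)-d(S_\tau)\big)\,\mathrm d\tau
&\le2g(p)+2g(\mathbf 0)-\langle p,d\rangle\\
&\le4g(p)-3\langle p,d\rangle\\
&\le4\langle p,e\rangle=\int_{\tau_0}^{\tau_1}4e(S_\tau)\,\mathrm d\tau .
\end{aligned}$$
Hence some $S$ with $0<s=|S|<k$ satisfies $2\beta(S)-d(S)\le4e(S)$.

For this $S$, choose $a$ and $a'$ in Lemma 3.2 with least $\ell_1$-norm. They are irreducible, both for the restricted function and for the original one. By Lemma 3.2, (3.4) and the induction hypothesis,
$$\sigma(d)\le\alpha\Big(\varphi(s)+\varphi(k-s)+\frac{4s(k-s)}k\Big)\le\alpha\varphi(k).$$
The last step is the standard inequality $4t(1-t)\le-t\log_2t-(1-t)\log_2(1-t)$ at $t=s/k$. ∎

**Proof of Theorem 2.2** We return to the original function. Given $x\in\operatorname{dom}f$, let $d$ be a minimizer of $f$ on $[\mathbf 0\wedge x,\mathbf 0\vee x]$ with least $\ell_1$-norm. Then $d$ is irreducible and $f(d)\le f(x)$. By Proposition 3.4, $d$ lies in the $\ell_1$-ball of radius $2\alpha n\log_2n$. This ball contains finitely many integer points, and the best of them minimizes $f$. ∎

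**Proof of Corollary 2.12** Put $\delta=\lfloor2\alpha n\log_2n\rfloor$. By Theorem 2.2, $f_1[-p]$ and $f_2[p]$ have minimizers $x^1$ and $x^2$ within $\ell_1$-distance $\delta$ of $x^\alpha$. Given any $y$, restrict both functions to a bounded interval containing $x^\alpha$, $x^1$, $x^2$ and $y$. Theorem 2.11 yields a point within $\ell_\infty$-distance $\delta$ of $x^\alpha$ at which $f_1+f_2$ is no larger than at $y$. The best of the finitely many points within that distance is therefore a minimizer. ∎

### 3.2 Proof of Theorem 2.7

The remaining theorems rest on a bound for the order of vanishing of a Laurent polynomial. Write $t^y=\prod_it_i^{y(i)}$, and let $\mathfrak m$ be the ideal generated by the elements $t_i-1$.

Part (a) below is Olson's group ring argument [17]. In part (b), we compare powers of the polynomial with large powers of a prime. This device is borrowed from the theory of F-pure thresholds [18].

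**Lemma 3.5** *Let $m\ge1$, and let $h:\mathbf Z^m\to\mathbf R\cup\{+\infty\}$ satisfy $h(\mathbf 0)=0$ and $h\ge0$ on $\alpha\mathbf Z^m$. Let*
$$\Phi=1+\sum_{y\in Y}c_yt^y$$
*be a Laurent polynomial over a prime field, where $Y$ is finite and $h(y)<0$ for all $y\in Y$. Suppose that $\Phi\in\mathfrak m^K$.*

(a) *If the characteristic is positive and $\alpha$ is a power of it, then $K\le m(\alpha-1)$.*

(b) *If $h$ is convex-extensible, then $K<m\alpha$.*

**Proof.** Suppose first that $q$ is a power of a positive characteristic. Reducing exponents modulo $q$ is a ring homomorphism onto the group ring of $(\mathbf Z/q\mathbf Z)^m$. It annihilates $(t_i-1)^q=t_i^q-1$, and hence $\mathfrak m^{m(q-1)+1}$. We conclude:

$(*)$ If an element of $\mathfrak m^{m(q-1)+1}$ has constant term $1$, then it has a nonzero exponent in $q\mathbf Z^m$.

Since $Y\cap\alpha\mathbf Z^m=\emptyset$, taking $q=\alpha$ proves (a).

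For (b), suppose that $K\ge m\alpha$, and let $P$ be the convex hull of $Y\cup\{\mathbf 0\}$. A convex extension of $h$ is negative on the convex hull of $Y$, and also on $P\setminus\{\mathbf 0\}$. In particular, no nonempty sum of elements of $Y$ is zero. Every power of $\Phi$ thus has constant term $1$.

In positive characteristic, let $q$ run through the powers of the characteristic. In characteristic zero, let $q$ run through the primes dividing no denominator in a fixed expression of $\Phi$ as an element of $\mathfrak m^K$, and reduce the coefficients modulo $q$.

Put $j=\lceil q/\alpha\rceil$. Since $jK\ge mq$, statement $(*)$ applies to $\Phi^j$. All exponents of $\Phi^j$ lie in $jP$, so there is a nonzero $z_q\in\mathbf Z^m$ with $(q/j)z_q\in P$. As $q\to\infty$, we have $q/j\to\alpha$. The vectors $z_q$ are therefore bounded, and some $z\neq\mathbf 0$ occurs infinitely often. Because $P$ is closed, $\alpha z\in P\setminus\{\mathbf 0\}$. This gives $h(\alpha z)<0$, a contradiction. ∎

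**Proof of Theorem 2.7** By essential boundedness, we can write $x^\alpha=\sum_ix_i$ with $f(x^\alpha)=\sum_if_i(x_i)$. Let $y_i$ be componentwise minimal among the minimizers of $f_i$ that satisfy $y_i\ge x_i$. Put $K_i=\|y_i-x_i\|_\infty$ and $K=\sum_iK_i$. Then $x^*=\sum_iy_i$ minimizes $f$, and $x^\alpha\le x^*\le x^\alpha+K\mathbf 1$.

For $1\le j\le K_i$, let $S_{ij}=\{v\mid y_i(v)-x_i(v)\ge j\}$. Consider the set function
$$\psi_i(J)=f_i\Big(x_i+\sum_{j\in J}\chi_{S_{ij}}\Big)\qquad(J\subseteq\{1,\dots,K_i\}).$$
Its values are finite. Indeed, $\operatorname{dom}f_i$ is described by bounds on differences of two components [12, Chapter 5], and each such difference lies between its values at $x_i$ and $y_i$.

For $S\subseteq T$, submodularity applied to $w+\mathbf 1$ and $w+\chi_S+\chi_T$ gives
$$f_i(w+\chi_S)+f_i(w+\chi_T)\le f_i(w)+f_i(w+\chi_S+\chi_T).$$
Hence $\psi_i$ is supermodular. For a set $J$ and its complement $\bar J$, we obtain
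$$\psi_i(J)+\psi_i(\bar J)\le f_i(x_i)+f_i(y_i),$$
which is a case of the parallelogram inequality of [11]. If $J\ne\emptyset$, the minimality of $y_i$ gives $\psi_i(\bar J)>f_i(y_i)$, and so $\psi_i(J)<f_i(x_i)$. Consequently, adding any nonempty subfamily of the $K$ vectors $\chi_{S_{ij}}$ to $x^\alpha$ strictly decreases $f$.

Identify $\mathbf Z^V/\mathbf Z\mathbf 1$ with $\mathbf Z^{n-1}$, and let $h$ be the function induced by $f$. The polynomial $\Phi=\prod_{i,j}(1-t^{\chi_{S_{ij}}})\in\mathfrak m^K$ satisfies the hypotheses of Lemma 3.5 over any prime field. If $\alpha$ is a prime power, use part (a) in the corresponding characteristic. If $k=2$, then $h$ is convex-extensible, and part (b) applies. ∎

### 3.3 Proofs of Theorems 2.4 and 2.9

We now replace the product $\Phi$ by a determinant. For a single matrix, this determinant is a generating function of products of complementary minors. The linear relations among such products were used by Oki and Schwarcz [16] to prove exchange properties. For two matrices, we construct the required determinant by means of a Schur complement.

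Let $M$ be a square matrix over $\mathbf F$ with rows and columns indexed by $E$, and let $I\subseteq E$. Call a pair $(J,J')$ of subsets of $E$ *balanced* if $|J|=|J'|$ and $J\setminus I=J'\setminus I$. We write $M[J,J']$ for the submatrix with rows $J$ and columns $J'$. The empty determinant is $1$.

**Lemma 3.6** *Let $f$ be convex-extensible and satisfy (3.1), with $x(V)=0$ on $\operatorname{dom}f$. Given vectors $a_e,b_e\in\mathbf Z^V$ for $e\in E$, put*
$$y(J,J')=\sum_{e\in J}a_e+\sum_{e\in J'}b_e .$$
*Suppose that every balanced pair satisfies*

(i) *$\nu(\det M[J,J'])\ge f(y(J,J'))$;*

(ii) *$\nu(\det M[J,J'])>\nu(\det M)$, unless $J=J'=E$.*

*Then $|I|<(n-1)\alpha$. If $\mathbf F$ has positive characteristic and $\alpha$ is a power of it, then $|I|\le(n-1)(\alpha-1)$.*

**Proof.** We may assume $E\ne\emptyset$, so that $M$ is nonsingular by (ii). Adjoin an indeterminate $\theta$ to $\mathbf F$, and extend the valuation by
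$$\nu\Big(\sum_jc_j\theta^j\Big)=\min_j\{\nu(c_j)+j\varepsilon\}.$$
Replace $M$ by $\theta M$. For sufficiently small $\varepsilon>0$, condition (ii) is preserved. By (i), every balanced pair now satisfies
$$J\ne\emptyset,\quad\nu(\det M[J,J'])\le0\quad\Longrightarrow\quad f(y(J,J'))<0.\tag{3.5}$$

Put $H=M^{-1}$ and $N=E\setminus I$. Jacobi's identity reads
$$\det H[J,J']=\pm\det M[E\setminus J',E\setminus J]\,/\det M .$$
By (ii), every nonempty balanced minor of $H$ has positive valuation. The determinant of $H[N,N]-\mathrm{Id}$ is $\pm1$ plus a signed sum of such minors, so its valuation is $0$. We may therefore define
$$\Gamma=H[I,I]-H[I,N]\,\big(H[N,N]-\mathrm{Id}\big)^{-1}H[N,I].$$
By the bordered determinant formula,
$$\Gamma_{ij}\cdot\det\big(H[N,N]-\mathrm{Id}\big)=\sum_{J\subseteq N}\pm\det H[J\cup\{i\},J\cup\{j\}]\qquad(i,j\in I).$$
All the minors on the right are balanced. Hence every entry of $\Gamma$ has nonnegative valuation.

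Let $G$ be block diagonal, with $\Gamma$ on $I$ and the identity on $N$. The Schur complement of the block $N$ in $H-G$ is zero, so $H-G$ has rank $|N|$. Define
$$\Psi(t)=\det\big(\mathrm{Id}-\operatorname{diag}(t^{a_e})\,M\operatorname{diag}(t^{b_e})\,G\big).$$
At $t=\mathbf 1$, the matrix inside the determinant is $M(H-G)$, which has corank $|I|$. After constant row operations, $|I|$ of its rows have all their entries in $\mathfrak m$. Thus $\Psi\in\mathfrak m^{|I|}$.

Expansion in principal minors and the Cauchy–Binet formula give
$$\Psi(t)=\sum_{(J,J')}(-1)^{|J|}\det M[J,J']\,\det G[J',J]\;t^{y(J,J')}.\tag{3.6}$$
By the form of $G$, only balanced pairs contribute, and $\nu(\det G[J',J])\ge0$.

The elements of positive valuation form a vector space over the prime field, and this space does not contain $1$. Choose a linear map $\lambda$ to the prime field that vanishes on this space and has $\lambda(1)=1$. Applied to coefficients, $\lambda$ commutes with multiplication by each $t_v-1$. Hence $\Phi=\lambda(\Psi)$ again lies in $\mathfrak m^{|I|}$. In (3.6), the empty pair contributes $1$. By (3.5), every other term that survives $\lambda$ has an exponent $y$ with $f(y)<0$.

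Finally, deleting one coordinate identifies $\{y\in\mathbf Z^V\mid y(V)=0\}$ with $\mathbf Z^{n-1}$. Set the corresponding variable equal to $1$ in $\Phi$. Lemma 3.5, with $m=n-1$ and $K=|I|$, gives both assertions. ∎

**Proof of Theorem 2.4** Let $B$ attain the minimum in (2.1) at $x=\mathbf 0$. Multiplying $A$ on the left by $A[B]^{-1}$, we may assume that the rows are indexed by $B$, that $A[B]=\mathrm{Id}$, and that $c=0$. For $X\subseteq B$ and a set $Y$ of $|X|$ columns outside $B$, we then have
$$\nu(\det A[X,Y])=\nu(\det A[(B\setminus X)\cup Y])\ge f(\pi[Y]-\pi[X]).\tag{3.7}$$

Choose $B^*$ to minimize $\nu(\det A[B^*])$ and, subject to this, $|B\setminus B^*|$. Put $P=B\setminus B^*$ and $Q=B^*\setminus B$. Then $x^*=\pi[Q]-\pi[P]$ minimizes $f$.

Let $M=A[P,Q]$. Identify both $P$ and $Q$ with a set $E$ in any way, and take $I=E$. Let $a_e=-\chi_{\pi(e)}$ for a row $e$, and $b_e=\chi_{\pi(e)}$ for a column $e$. Condition (i) of Lemma 3.6 is (3.7). Condition (ii) holds because a proper minor of $M$ corresponds to a set of columns closer to $B$ than $B^*$ is. The theorem follows from $\|x^*\|_1\le2|E|$. ∎

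**Proof of Theorem 2.9** Put $f=f_1+f_2$. We may assume $f_1(\mathbf 0)=f_2(\mathbf 0)=0$. Take representations $A_1,A_2$ with disjoint column sets, and write $\pi$ for both column maps. Normalize each $A_i$ at a set $B_i$ as in the previous proof.

Call a pair $(B_1',B_2')$ of column sets *compatible* if $|B_i'|=|B_i|$ for $i=1,2$ and
$$\pi[B_1']-\pi[B_1]=\pi[B_2']-\pi[B_2].$$
Choose a compatible pair $(B_1^*,B_2^*)$ to minimize $\sum_i\nu(\det A_i[B_i^*])$ and, subject to this, $\sum_i|B_i\setminus B_i^*|$. Put $P_i=B_i\setminus B_i^*$ and $Q_i=B_i^*\setminus B_i$. Then
$$x^*=\pi[Q_1]-\pi[P_1]=\pi[Q_2]-\pi[P_2]\tag{3.8}$$
minimizes $f$.

Consider the matrix
$$M=\begin{pmatrix}A_1[P_1,Q_1]&0\\0&A_2[P_2,Q_2]^{\top}\end{pmatrix},$$
with row set $P_1\cup Q_2$ and column set $Q_1\cup P_2$. By (3.8), $\pi[P_1\cup Q_2]=\pi[Q_1\cup P_2]$. We can therefore identify the rows and the columns with one set $E$ in a way that respects $\pi$. Define
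$$a_e=\begin{cases}-\chi_{\pi(e)}&(\text{row }e\text{ is in }P_1)\\\mathbf 0&(\text{otherwise}),\end{cases}\qquad
b_e=\begin{cases}\chi_{\pi(e)}&(\text{column }e\text{ is in }Q_1)\\\mathbf 0&(\text{otherwise}).\end{cases}$$
Fix $v\in V$, and let $I=\{e\in E\mid\pi(e)=v\}$. Both $\pi[P_1](v)$ and $\pi[Q_1](v)$ lie between $0$ and $|I|$, so $|x^*(v)|\le|I|$.

We verify the hypotheses of Lemma 3.6. Let $(J,J')$ be balanced, and write $J=X_1\cup Y_2$ and $J'=Y_1\cup X_2$, with $X_i\subseteq P_i$ and $Y_i\subseteq Q_i$. Since $M$ is nonsingular, both conditions are trivial if $\det M[J,J']=0$. Otherwise $|X_i|=|Y_i|$ for $i=1,2$. The sets $B_i'=(B_i\setminus X_i)\cup Y_i$ then satisfy
$$\nu(\det M[J,J'])=\nu(\det A_1[B_1'])+\nu(\det A_2[B_2']).$$
As $\pi$ is constant on $I$, balancedness gives $\pi[J]=\pi[J']$. This means that
$$\pi[Y_1]-\pi[X_1]=\pi[Y_2]-\pi[X_2]=y(J,J').$$
Thus $(B_1',B_2')$ is compatible. Condition (i) follows from (3.7) for $f_1$ and $f_2$, and condition (ii) follows from the choice of $(B_1^*,B_2^*)$.

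Lemma 3.6 now bounds $|I|$, and hence $|x^*(v)|$, as required. Since $x^*$ does not depend on $v$, the proof is complete. ∎
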